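\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Global Convergence of SF Reinforce\\ and the Necessity of Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed functional (SF) Reinforce algorithm sees nothing of an episode except its total cost. It is known to converge to stationary points, which in policy search often lie on suboptimal plateaus. We show that it converges almost surely to the optimal cost for a tabular policy class, with power-law step-sizes that depend only on the number of parameters. This holds in stochastic shortest path problems with any initial distribution, and along a single trajectory in unichain average cost problems. The result follows from a dichotomy for stochastic gradient recursions with nondegenerate state-dependent noise. A power-law schedule that escapes the plateaus of every analytic objective exists if and only if the noise covariance is a multiple of the identity at every point. The SF estimate always has this property, and the classical Reinforce estimate need not. For every power-law step-size we give a two-parameter problem on which Reinforce remains suboptimal forever with probability close to one, while SF Reinforce finds the optimum.
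\end{abstract}

\section{Introduction}

Policy gradient methods tune a parameterized policy by a noisy descent on its expected cost $J(\theta)$, $\theta\in\R^d$. The Reinforce algorithm \cite{williams} estimates $\nabla J$ from the states and actions of an episode. Bhatnagar \cite{bhatnagar} replaced this estimate by a one-measurement smoothed functional (SF) estimate \cite{katkul}. One runs an episode at a randomly perturbed parameter and multiplies the perturbation by the total cost. He proved convergence to the equilibria of the projected gradient ODE, and proposed the average cost problem without regeneration epochs as the next step.

An equilibrium can be a poor policy. If a reward requires $k$ correct actions, taken with probabilities $x_1,\ldots,x_k$, then $J=-x_1\cdots x_k$. Both the gradient and the Hessian vanish wherever three of the $x_i$ vanish. One would like the iterates to leave such plateaus and to settle only where no path leads lower without first climbing. We call such a set a \emph{floor}. This paper determines which kinds of noise achieve this.

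\begin{enumerate}
\item Suppose that the noise covariance is a positive multiple of the identity, possibly depending on $\theta$. Then one power-law schedule, depending only on $d$, leads to a floor for every analytic objective, unless the iterates approach the boundary of the parameter set (Theorem~\ref{th:floor}).
\item SF Reinforce has noise of this kind. With tabular policies it therefore attains the optimal cost, in episodic and in average cost problems (Theorem~\ref{th:opt}).
\item Suppose instead that the covariance fails to be a multiple of the identity at a single point, however slightly. Then every power-law schedule fails on some polynomial whose only floor is its global minimizer (Theorems~\ref{th:trap} and \ref{th:iff}). This happens to Reinforce on problems that SF Reinforce solves (Theorem~\ref{th:sep}).
\end{enumerate}

Results on the avoidance of traps, from \cite{pemantle,brandiere} to the recent \cite{qiu}, need a direction of negative curvature. Degenerate saddles in one dimension are treated in \cite{karatapanis}. Annealing gives convergence in probability to global minima, but with a logarithmically decreasing temperature \cite{gelfand}. The observation that a perturbation-based gradient estimate supplies its own annealing noise is due to Maryak and Chin \cite{maryak}. For reversible Langevin diffusions, Holley, Kusuoka and Stroock \cite{hks} bound the spectral gap polynomially when there is no energy barrier. The variance of the SF estimate depends on $\theta$, so even its limiting diffusion is not reversible. Our third result shows that this matters, since a small departure from reversibility can change the escape time by an arbitrarily large power of the temperature.

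Global convergence is known for exact policy gradients with an exploratory initial distribution \cite{agarwal}, and for tabular softmax Reinforce in bandit and finite-horizon problems \cite{mei,robertson}. These methods use the states and actions. For methods that see only returns, \cite{montenegro} proves global convergence under a gradient domination assumption, which excludes suboptimal plateaus. The connectedness of the sublevel sets of tabular problems is studied in \cite{zeng}.

Our positive result combines resolution of singularities with a comparison argument in the style of Talenti \cite{talenti} and Lov\'asz and Simonovits \cite{ls}. Our negative result uses the noise-induced drift along a curve of minima \cite{katzenberger,lwa}. It also uses the fact that noise moves quantities which the gradient flow conserves \cite{ziyin}. We turn this effect into a one-way valve and place many valves in series.

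\section{The Basic MDP Setting}

We consider a Markov decision process with finitely many states and actions, and stationary randomized policies $\phi_\theta(s,a)$. The parameter set $\Theta$ is of one of two kinds.

In the first, $\Theta\subset\R^d$ is a compact rectangle with interior $O$ and nearest-point projection $\Gamma$. We then fix a rectangle $\Theta'$ containing $\Theta$ in its interior, and clip any perturbed parameter to $\Theta'$ before using it. In the second, the policies are $2\pi$-periodic in each coordinate. Then $\Theta=\Theta'=O$ is a torus and $\Gamma$ is the identity.

\subsection{The Episodic and Average Cost Settings}

In the episodic setting, $G$ is the total cost incurred before a terminal state is reached. The initial state has a fixed but arbitrary distribution. A policy is \emph{proper} if it terminates almost surely from every state. In the average cost setting, $G$ is the cost of one transition in steady state. A policy is \emph{unichain} if it has a single recurrent class. In both settings we put
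\[
J(\theta)=E_\theta[G],\qquad D(\theta)=\tfrac12E_\theta[G^2].
\]

\begin{assumption}\label{as:policy}
The probabilities $\phi_\theta(s,a)$ are real analytic near $\Theta'$. Every $\phi_\theta$, $\theta\in\Theta'$, is proper (episodic setting) or unichain (average cost setting). Further, $D>0$.
\end{assumption}

The last requirement can always be met by adding an independent random sign to the observed cost. The functions $J$ and $D$ are obtained from nonsingular linear systems with analytic coefficients, so they are analytic near $\Theta$. By compactness, every moment of $G$ is bounded on $\Theta'$.

\subsection{Floors and Tabular Policies}

A \emph{floor} of $J$ is a connected component of a set $\{\theta\in O:J(\theta)\le c\}$ on which $J$ is identically $c$. Sublevel sets of analytic functions are locally path connected \cite{loj}, so every point of a floor is a local minimizer. A floor is more than a set of local minimizers, because it also admits no level path to a point of descent.

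For a state $s$ with actions $1,\ldots,m$, the \emph{tabular} policy is
\begin{equation}\label{eq:tab}
\phi_\theta(s,i)=\sin^2\theta_{s,i}\prod_{l<i}\cos^2\theta_{s,l}\quad(i<m),\qquad
\phi_\theta(s,m)=\prod_{l<m}\cos^2\theta_{s,l}.
\end{equation}
Here $\Theta$ is a torus, and all stationary randomized policies are represented.

\begin{proposition}\label{pr:tab}
Under Assumption~\ref{as:policy}, $J$ equals the optimal cost $J^*$ on every floor of the class \eqref{eq:tab}.
\end{proposition}

\begin{proof}
Let $\theta$ lie on a floor, and let $Q$ be the action-value function of $\phi_\theta$ (the differential one for average cost). For any $\theta'$, the difference $J(\theta')-J(\theta)$ is a nonnegative combination of the numbers $\sum_a(\phi_{\theta'}-\phi_\theta)(s,a)Q(s,a)$.

Put $x_i=\sin^2\theta'_{s,i}$. Then $\sum_a\phi_{\theta'}(s,a)Q(s,a)=U_1$, where $U_m=Q(s,m)$ and $U_i=x_iQ(s,i)+(1-x_i)U_{i+1}$. Move $x_{m-1},\ldots,x_1$ in turn, each monotonically to an endpoint of $[0,1]$ that minimizes $U_i$. Along this path $U_1$ does not increase, and the path ends at a deterministic greedy action. Do this in each state whose action is not already deterministic and greedy.

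This performs one step of policy iteration inside $\{J\le J(\theta)\}$. Policy iteration reaches an optimal policy in finitely many steps in both settings \cite{bertsekas,puterman}. Hence the floor contains an optimal policy.
\end{proof}

\section{The SF Reinforce Algorithm}

Let $\Delta(n)$ be independent standard Gaussian vectors in $\R^d$. The algorithm of \cite{bhatnagar} is
\begin{equation}\label{eq:sf}
\theta(n+1)=\Gamma\Big(\theta(n)-a(n)\Delta(n)\frac{G^n}{\delta_n}\Big),
\end{equation}
where $G^n$ is the total cost of one episode at the parameter $\theta(n)+\delta_n\Delta(n)$.

For average cost we use \eqref{eq:sf} along one trajectory that is never reset. The $n$th perturbed policy is applied for $1+B_n$ transitions, where $B_n$ is an independent binomial variable with parameters $\lceil\log^2n\rceil$ and $1/2$. The measurement $G^n$ is the cost of the last of these transitions. Update times thus do not depend on visits to any state.

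We analyze the more general recursion
\begin{equation}\label{eq:gen}
\theta(n+1)=\Gamma\big(\theta(n)-a(n)(\nabla J(\theta(n))+\beta_n)+h_n\xi_{n+1}\big),\qquad n\ge n_0\geq 1.
\end{equation}
Here $\beta_n$ is determined by the past at time $n$, and $E_n$ denotes conditional expectation given that past. We call $T_n=h_n^2/a(n)$ the \emph{temperature}. A \emph{power-law schedule} has
\[
a(n)=\bar a\,n^{-\alpha},\qquad T_n=\bar T\,n^{-\tau},\qquad \bar a,\bar T,\tau>0,\quad 0<\alpha\le1 .
\]
Ordinary stochastic gradient descent has $h_n=a(n)$ and $\tau=\alpha$. For \eqref{eq:sf} we take $h_n=a(n)/\delta_n$, so that $T_n=a(n)/\delta_n^2$. Below, $C$ and $c$ are positive constants that depend neither on $n$ nor on the temperature, and $\asymp$ means equality up to such constants.

\begin{assumption}\label{as:step}
The schedule is a power law with $3\tau<\alpha$ and $\alpha+(d+4)\tau/2<1$.
\end{assumption}

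For instance, one can take $a(n)=n^{-1/2}$ and $\delta_n=n^{-1/4+1/(2d+12)}$ in \eqref{eq:sf}, which gives $\tau=1/(d+6)$. These schedules have $\sum_nh_n^2=\infty$, whereas \cite{bhatnagar} requires this sum to be finite.

\begin{assumption}\label{as:noise}
$E_n\xi_{n+1}=0$, and $E_n|\xi_{n+1}|^q\le C_q$ for every $q\geq 1$.
\end{assumption}

\begin{assumption}\label{as:iso}
$J$ and $D>0$ are analytic near $\Theta$, and
\[
|\beta_n|+\big|E_n[\xi_{n+1}\xi_{n+1}^T]-2D(\theta(n))I\big|\le CT_n^2 .
\]
\end{assumption}

\begin{lemma}\label{le:sf}
Under Assumptions~\ref{as:policy} and \ref{as:step}, recursion \eqref{eq:sf} has the form \eqref{eq:gen} and satisfies Assumptions~\ref{as:noise} and \ref{as:iso}.
\end{lemma}

\begin{proof}
Condition on the past and on $\Delta(n)$. The first two moments of $G^n$ are then $J$ and $2D$ at the perturbed parameter, up to $O(n^{-2})$. There is no error in the episodic setting. In the average cost setting, $B_n$ steps of a chain $P$ amount to $\lceil\log^2n\rceil$ steps of $(I+P)/2$. This chain converges geometrically, uniformly over the compact set $\Theta'$.

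Taylor's formula and the vanishing of odd Gaussian moments now give
\[
E_n[\Delta(n)G^n]=\delta_n\nabla J(\theta(n))+O(\delta_n^3),\qquad
E_n[\Delta(n)\Delta(n)^T(G^n)^2]=2D(\theta(n))I+O(\delta_n^2).
\]
Take $\xi_{n+1}=E_n[\Delta(n)G^n]-\Delta(n)G^n$, and note that $\delta_n^2=a(n)/T_n\le CT_n^2$.
\end{proof}

\section{Convergence Analysis}

We first record a confinement lemma. We then study the geometry of a plateau, bound the time needed to leave it, and prove convergence.

\begin{lemma}\label{le:bar}
Let $N\le\sigma\le\sigma'$, where $\sigma,\sigma'$ are stopping times. Let $Y_n$ be adapted, with increments $\eta_n=Y_{n+1}-Y_n$ and with $Y_\sigma\le1$ if $\sigma<\infty$. Suppose that the following hold whenever $\sigma\le n<\sigma'$ and $Y_n<2$:
\[
E_n|\eta_n|^q\le C_qn^{-cq}\ \text{ for all }q\geq 2,\qquad\quad
E_n\eta_n\le-n^cE_n\eta_n^2\ \text{ if }Y_n\ge1.
\]
Then $Y_n$ reaches $[2,\infty)$ during $[\sigma,\sigma']$ with probability at most $C/N$.
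\end{lemma}

\begin{proof}
Put $u_n=(Y_n-1)_+$ and take $q\ge\max(3,2/c)$. By Taylor's formula,
\[
E_nu_{n+1}^q-u_n^q\le u_n^{q-2}(C-qn^cu_n)E_n\eta_n^2+CE_n|\eta_n|^q\le Cn^{-2}.
\]
The last step holds because the first term is positive only if $u_n\le Cn^{-c}$. Optional stopping completes the proof.
\end{proof}

We also use a simpler consequence of optional stopping, which we call the \emph{drift principle}. Almost surely, a bounded process does not have conditional mean increments at most $-c_n$ for all large $n$, if $c_n>0$ and $\sum_nc_n=\infty$.

\subsection{The Geometry of a Plateau}

If $\Theta$ is a rectangle, we place it in a large flat torus and extend $J$ and $D>0$ smoothly. Thus we always work on a torus.

Fix a component $\mathcal P$ of $\{x\in O:J(x)\le0\}$ that contains a point $x^*$ with $J(x^*)<0$. Fix also a compact set $K\subset\mathcal P\cap\{J=0\}$, and put $F=J/D$. We recall four results. In them, $\nu^+$ denotes the boundary measure (outer Minkowski content) associated with $\nu$.

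\begin{itemize}
\item[(R1)] \cite{loj} Near any point $x_0$, an analytic function satisfies $|F-F(x_0)|^\vartheta\le C|\nabla F|$ for some $\vartheta\in(0,1)$. In particular it has finitely many critical values on a compact set.

\item[(R2)] \cite{hironaka}, \cite[Theorem 2.3]{watanabe} Each zero of a nonconstant analytic $F$ has a neighborhood that is the image of a $d$-dimensional manifold under a proper analytic map $\pi$. This map is an isomorphism over $\{F\ne0\}$. Near each zero of $F\circ\pi$ there are coordinates in which $F\circ\pi$ is a monomial up to sign, and the Jacobian of $\pi$ is a monomial times a nonvanishing function.

\item[(R3)] \cite{bobkov} Let $\nu$ be a log-concave measure of mass $\mathfrak m$ on a convex set of diameter $\delta$. If $s=\min(\nu(S),\nu(S^c))$, then $\nu^+(S)\ge s\log(\mathfrak m/s)/(2\delta)$.

\item[(R4)] \cite{bakry} If $\nu$ has density $e^{-U}$ on $\R^d$ with $\nabla^2U\ge I/T$, then $\nu^+(S)\ge cT^{-1/2}\min(\nu(S),\nu(S^c))$.
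\end{itemize}

The set $K$ has a neighborhood $U\Subset O$ with the following property:
\begin{equation}\label{eq:path}
\text{each $x\in U$ is joined to $x^*$ by a path in }\{F\le\max(F(x),0)\}.
\end{equation}
Indeed, $\mathcal P$ is path connected and contains all points of $\{F\le0\}$ near $K$. If $x$ is near $K$ and $F(x)>0$, then by (R1) its descending gradient trajectory reaches $\{F=0\}$, possibly in the limit, within length $O(F(x)^{1-\vartheta})$.

Fix neighborhoods $U_1\Subset U_0\Subset U$ of $K$. For small $T>0$ put
\[
L=\log\frac1T,\qquad V=\frac FT,\qquad d\mu=e^{-V}dx,\qquad \Omega=\{x\in U_0:|F(x)|<T^{1/8}\}.
\]
Put also $p_0=T^{(d-1)/2}$. The letter $S$ will denote a compact subset of $\Omega$ with smooth boundary, and $\Per S=\int_{\partial S}e^{-V}$.

Apply (R2) on $\overline{U_0}\cap\{F=0\}$, use compactness, and split the coordinate cubes into orthants. This gives finitely many injective Lipschitz \emph{charts} $\pi$ on $(0,2)^d$, independent of $T$, with
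\begin{equation}\label{eq:chart}
F\circ\pi=\pm c\,y^b,\qquad |\det\nabla\pi|\asymp y^m .
\end{equation}
Here $b\ne0$ and $m$ are multi-indices. For small $T$, the images of $(0,1)^d$ cover $\Omega$ up to a null set. We call a chart positive or negative according to the sign in \eqref{eq:chart}.

\begin{lemma}\label{le:hardy}
There is $\varrho=T^{c}$ such that, for $0\le f\in C^1_c(\Omega)$ and $q\in\{1,2\}$,
\[
\int|V|^qf^q\,d\mu\le C\int f^q\,d\mu+C\varrho^q\int|\nabla f|^q\,d\mu,\qquad
\int_{F<0}f\,d\mu\le C\varrho\int|\nabla f|\,d\mu .
\]
\end{lemma}

\begin{proof}
Choose $\varrho$ so that, in every chart, $|F\circ\pi|<T^{1/8}$ forces $y_l<\varrho$ for some $l$ with $b_l\ge1$. It suffices to work in one chart, with the weight $w=y^me^{-V}$.

In a positive chart, take such an index $l$ and differentiate in $y_l\in(0,\varrho)$:
\[
(y_lV^{q-1}w)'=V^{q-1}w\,\big(m_l+1+b_l(q-1)-b_lV\big)\le(C-V^q/2)\,w .
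\]
Multiply by $f^q$ and integrate by parts. The boundary term is nonnegative, so
\[
\tfrac12\int V^qf^qw\le C\int f^qw+q\varrho\int(Vf)^{q-1}|f'|\,w .
\]
Use Young's inequality if $q=2$, integrate over the other coordinates, and sum over $l$.

In a negative chart, consider a line $y+t(1,\ldots,1)$, $t>0$, where $y\in[0,1]^d$ has a zero coordinate. On this line $w$ increases, and $f$ vanishes for $t\ge\varrho$. Hence $\int fw\le\varrho\int|f'|w$, which gives the second inequality. On the support of $f$ we also have $|V|'\ge|V|/\varrho$, and so $(|V|^{q-1}w)'\ge|V|^qw/\varrho$. Integration by parts gives
\[
\int|V|^qf^qw\le q\varrho\int(|V|f)^{q-1}|f'|\,w,
\]
and H\"older's inequality completes the proof.
\end{proof}

By approximation, the case $q=1$ and the second inequality also hold for $f=1_S$, with $\Per S$ in place of $\int|\nabla f|\,d\mu$.

\begin{lemma}\label{le:iso}
Let $v=\mu(S)>0$. Then $\Per S\ge cp_0v$. If $|\log v|\ge4dL$, then $\Per S\ge v|\log v|$.
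\end{lemma}

\begin{proof}
Lift $F$ and $S$ periodically to $\R^d$, and let $K_0=1+\sup|\nabla^2F|$. For $y\in\R^d$, let $\mu^y$ have density $\exp(-(F(x)+K_0|x-y|^2)/T)$. Let $\hat F(y)$ be the minimum of $F(x)+K_0|x-y|^2$, attained at $x(y)$. The mass of $\mu^y$ is $Z(y)\asymp T^{d/2}e^{-\hat F(y)/T}$, and three quarters of it lie within $C\sqrt T$ of $x(y)$. The function $u(y)=\mu^y(S)/Z(y)$ is continuous.

If $u(y)\le1/2$, then (R4) gives $\mu^y(S)\le C\sqrt T(\mu^y)^+(S)$.

If $u(y)>1/2$, then $x(y)$ is within $C\sqrt T$ of $\Omega$ and so lies in $U$. Follow the segment from $y$ to $x(y)$, and then the path \eqref{eq:path}. Along the way $\hat F\le\max(\hat F(y),0)$. At the end $u\le1/2$, because $F(x(x^*))\le F(x^*)<0$. Hence some $y'$ on the path has $u(y')=1/2$, and (R4) gives
\[
\mu^y(S\cap\{F\ge0\})\le C\min(Z(y),T^{d/2})\le CZ(y')\le C\sqrt T\Per S .
\]
Integrating over $y$ in one period, we obtain
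\[
T^{d/2}\mu(S\cap\{F\ge0\})\le C\sqrt T\,(T^{d/2}+1)\Per S.
\]
Lemma~\ref{le:hardy} bounds $\mu(S\cap\{F<0\})$, and the first claim follows.

For the second claim, put $S'=S\cap\{|V|\le|\log v|/2\}$. If $\mu(S')\le v/2$, Lemma~\ref{le:hardy} gives $v|\log v|/4\le Cv+C\varrho\Per S$, which suffices. This case always occurs when $v$ is large, since then $\mu(S')\le C\sqrt v$.

In the remaining case $v\le T^{4d}$ and $\mu(S')>v/2$. The Lebesgue measure of $S'$ is at most $\sqrt v$. The H\"older and Sobolev inequalities give
\[
v/2\le v^{1/(2d)}\,\|1_Se^{-V}\|_{d/(d-1)}\le Cv^{1/(2d)}(\Per S+v/T).
\]
Since $v^{1/(2d)}\le T^2$, it follows that $\Per S\ge cv^{1-1/(2d)}\ge v|\log v|$.
\end{proof}

The next lemma says that narrow bottlenecks can occur only near a bounded number of volumes.

\begin{lemma}\label{le:prof}
There is a continuous $\ell:\R\to[0,L^2/p_0]$, vanishing for $|z|\ge6dL$, with $\int\ell\le C(\log L)^2$ and the following property. Let $\chi\in C_c^\infty(\Omega)$ take values in $[0,1]$, and put $v=\int\chi\,d\mu>0$ and $z=\log v$. Then
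\[
\int\chi(1-\chi)\,d\mu\le\frac{2v}{L^2(1+\ell(z))}
\quad\Longrightarrow\quad
v\le C\Big(\ell(z)+\frac1{|z|+L}\Big)\int|\nabla\chi|\,d\mu .
\]
\end{lemma}

\begin{proof}
In each positive chart, restrict every $y_l$ to either $[T^{7d},1/L]$ or $[1/L,1]$. This gives a bounded number of boxes. Their images cover $\Omega\cap\{F>0\}$ except for $\mu$-measure $CT^{7d}$. Let $\nu_i$ be the measure $y^me^{-V}dy$ on the $i$th box, and let $\mathfrak m_i$ be its mass.

On a box, use the coordinate $L^{-1}\log y_l$ in the first range and $\log y_l$ in the second. The box then has diameter $O(\log L)$, and the chart remains uniformly Lipschitz. Also $\nu_i$ becomes log-concave, since $V$ is the exponential of an affine function. Let $s_i$ be the smaller of the $\nu_i$-measures of the preimages of $S$ and $S^c$. By (R3),
\begin{equation}\label{eq:piece}
s_i\big(1+\log(\mathfrak m_i/s_i)\big)\le C(\log L)\Per S .
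\end{equation}

Make the images of the boxes disjoint, and let $\mathcal M$ be the set of all subset sums of their $\mu$-measures, including $0$. Its cardinality is bounded. Selecting the boxes of which $S$ fills more than half, and using Lemma~\ref{le:hardy} on $\{F<0\}$, we get
\begin{equation}\label{eq:sums}
\dist(\mu(S),\mathcal M)\le C\sum_is_i+C\varrho\Per S+CT^{7d}.
\end{equation}

Put $\mathfrak m_0=1$, and define
\[
w(x)=\sum_{i\ge0}\frac1{1+|\log(x/\mathfrak m_i)|},\qquad
\zeta(z)=\frac{p_0}L+\min\big(1,\dist(z,\log(\mathcal M\setminus\{0\}))\big).
\]
Let $\ell(z)$ be $(\log L)\,w(e^z\zeta(z))/\zeta(z)$ times a continuous cutoff, equal to $1$ for $|z|\le5dL$ and to $0$ for $|z|\ge6dL$. Clearly $\ell\le L^2/p_0$.

The support of $\ell$ splits into boundedly many intervals. On each, either $\zeta\asymp1$, or $|\zeta'|=1$ and $e^z$ varies by a bounded factor. Use the variable $u=z$ in the first case and $u=\log\zeta$ in the second. Each term of $w$ then contributes an integral of $C/(1+|u-u_0|)$ over an interval of length $O(L)$. Hence $\int\ell\le C(\log L)^2$.

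Now take $\chi$ as in the statement. By the coarea formula and Sard's theorem, there is a level $t\in(1/4,3/4)$ such that $S=\{\chi\ge t\}$ is smooth and $\Per S\le2\int|\nabla\chi|\,d\mu$. Since $|1_S-\chi|\le4\chi(1-\chi)$,
\[
|\mu(S)-v|\le\frac{8v}{L^2(1+\ell(z))}.
\]
If $|z|\ge5dL$, the second part of Lemma~\ref{le:iso} finishes the proof. Otherwise $w(v\zeta)\ge c/L$, so $\ell\ge c/(L\zeta)$. If $\zeta<2p_0/L$, the first part of Lemma~\ref{le:iso} finishes the proof.

Finally, let $\zeta\ge2p_0/L$. Then $\dist(v,\mathcal M)\ge cv\zeta$, while $|\mu(S)-v|\le Cv\zeta/L$ and $v\zeta\ge T^{6d}$. By \eqref{eq:sums}, either $v\zeta\le C\varrho\Per S$ or $v\zeta\le Cs_i$ for some $i$. In both cases $v\zeta\le C(\log L)w(v\zeta)\Per S$. In the second case this follows from \eqref{eq:piece}, because $s(1+|\log(\mathfrak m_i/s)|)$ increases with $s$.
\end{proof}

\subsection{Escape from a Plateau}

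The following estimate tolerates an additional drift that need not be a gradient. The exponent of the escape time depends neither on that drift nor on $J$.

\begin{proposition}\label{pr:esc}
Fix $B>0$. Let $p(t,x)\ge0$, $0\le t\le T^{-d/2}$, be supported in a compact subset of $\Omega$, with $\int p(0,x)\,dx\le1$. Suppose that $p$ is smooth on each of finitely many closed time intervals and can only decrease at the junctions. Suppose that on these intervals
\begin{equation}\label{eq:fp}
\partial_tp=\dv\big(D(\nabla p+p\nabla V)+j\big)+e,\qquad |j|\le B(1+|V|)p,\qquad\int|e|\,dx\le T^d,
\end{equation}
with $j$ smooth. Then $\int p(T^{-d/2},x)\,dx\le2\pi/L$ for all small $T$.
\end{proposition}

\begin{proof}
Take an even integer $k\in[L^2,2L^2]$, and define
\[
\chi(r)=\frac{r^k}{1+r^k},\qquad\omega(r)=r\chi'(r)=k\chi(1-\chi),\qquad\psi(r)=r\int_0^r\frac{\chi(u)}{u^2}\,du .
\]
Then $r\psi'-\psi=\chi$ and $r^2\psi''=\omega$. Both $\psi'(r)$ and $\psi(r)/r$ increase from $0$ to a limit in $[1/2,2]$. For $s>0$, evaluate these functions at $r=pe^V/s$ and put
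\[
M(t,s)=s\int\psi\,d\mu,\quad v=\int\chi\,d\mu,\quad I_0=\int\omega\,d\mu,\quad I_2=\int\omega|\nabla\log r|^2d\mu .
\]
We have $\partial_sM=-v$, $s\,\partial_s^2M=I_0$ and $\int|\nabla\chi|\,d\mu\le\sqrt{I_0I_2}$.

Integration by parts in \eqref{eq:fp} gives
\[
\partial_tM\le-csI_2+sB\sqrt{I_2}\Big(\int(1+|V|)^2\omega\,d\mu\Big)^{1/2}+2T^d .
\]
Apply Lemma~\ref{le:hardy} to $\sqrt\omega$, whose gradient is at most $k\sqrt\omega\,|\nabla\log r|$. It bounds the last integral by $CI_0+C\varrho^2k^2I_2$. Since $\varrho k\to0$,
\begin{equation}\label{eq:dM}
\partial_tM\le s(-c_1I_2+C_1I_0)+2T^d .
\end{equation}

We now build a barrier. For a large constant $H$, put
\[
y(z)=\frac{\exp(-H\int_{-\infty}^z\ell)}{z^2+L^2},\qquad W(v)=\int_{-\infty}^{\log v}y(z)\,dz\le\frac\pi L .
\]
With $z=\log v$, we have $vW'=y$ and $-v^2W''\ge(1/2+H\ell)y$. Thus $W'$ decreases from $\infty$ to $0$. Put
\[
W^*(s)=\sup_{v>0}\,(W(v)-sv),\qquad \Psi(t)=\sup_{s>0}\,(M(t,s)-W^*(s)).
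\]
The difference $M-W^*$ tends to $0$ as $s\to\infty$. It increases near $s=0$, because $-\partial_sM\le\mu(\Omega)$. Both statements hold uniformly in $t$. Hence $\Psi\ge0$, and when $\Psi>0$ the supremum is attained in a compact range of $s$, locally uniformly in $t$.

At a maximizer, the first and second order conditions read
\[
s=W'(v)=\frac yv,\qquad 0<I_0\le\frac s{|W''(v)|}\le\frac v{1/2+H\ell}.
\]
Since $\int\chi(1-\chi)\,d\mu=I_0/k$, Lemma~\ref{le:prof} applies. It gives $v\le C_2\ell_*\sqrt{I_0I_2}$, where $\ell_*=\ell+1/(|z|+L)$. For small $T$ we have $H\ell_*\le1/2+H\ell$. Therefore
\[
I_2\ge\frac{H^2}{C_2^2}I_0,\qquad sI_2\ge\frac{(1/2+H\ell)\,y}{C_2^2\ell_*^2}\ge cL^{-4}e^{-H\int\ell}p_0=T^{(d-1)/2+o(1)}.
\]
The last inequality follows by treating $|z|\le6dL$ and $|z|>6dL$ separately.

Choose $H$ with $c_1H^2\ge2C_1C_2^2$. By \eqref{eq:dM}, $\partial_tM\le-3T^{d/2}$ at every maximizer, once $T$ is small. Thus $\Psi$ decreases at least at this rate whenever it is positive. It cannot increase at a junction, since $M$ is monotone in $p$. As $\Psi(0)\le2$, we obtain $\Psi(T^{-d/2})=0$. Letting $s\to0$ gives $\frac12\int p\,dx\le\pi/L$.
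\end{proof}

We transfer this estimate to the recursion by smoothing its law.

\begin{lemma}\label{le:disc}
Let $\Omega_N=\{x\in U_1:|J(x)|\le2T_N^{1/4}\}$. Under Assumptions~\ref{as:step}--\ref{as:iso},
\[
P\big(\theta(n)\in\Omega_N\text{ for all }n\ge N\big)\to0\qquad\text{as }N\to\infty .
\]
\end{lemma}

\begin{proof}
Put $T=T_N$ and $t_n=\sum_{i=N}^{n-1}h_i^2$. By Assumption~\ref{as:step}, $t_n$ exceeds $T^{-d/2}$ for some $n\le N(1+T)$. In this range $|1/T_n-1/T|\le C$. Moreover $h_n\le\lambda^2$, where $\lambda=T^{1+\epsilon}$ and $\epsilon\in(0,1)$ is small and fixed.

Let $\varphi(z)$ be the probability density on $\R^d$ proportional to $(1+|z|^2/\lambda^2)^{-q}$. For a large fixed $q$,
\[
|\nabla^i\varphi(z+z')|\le C_i\lambda^{-i}\Big(1+\frac{|z'|}{\lambda}\Big)^{2q}\varphi(z),\qquad
|z||\nabla\varphi(z)|\le C\varphi(z),\qquad\int_{|z|>T}\varphi\le T^{d+4}.
\]
Write the step before projection as $h_nZ$. Then $Z$ has bounded moments, and
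\[
-E_nZ/h_n=\nabla J(\theta(n))/T+O(1),\qquad E_n[ZZ^T]=2D(\theta(n))I+O(T^2).
\]
For $t=t_n+uh_n^2$ with $u\in[0,1]$, and $z=x-\theta(n)$, define
\[
g(t,x)=(1-u)\varphi(z)+uE_n\varphi(z-h_nZ).
\]
Then $\partial_tg=\dv\Phi$, where Taylor's formula gives
\[
\Phi=-\frac1{h_n}E_n\Big[Z\int_0^1\varphi(z-u'h_nZ)\,du'\Big]
=\frac{\varphi\,\nabla J(\theta(n))}T+D(\theta(n))\nabla\varphi+O(\varphi).
\]
Similarly $|\nabla^i(g-\varphi)|\le Ch_n^2\lambda^{-2-i}\varphi\le C\lambda^{2-i}\varphi$ for $i=0,1$. Now use $|z||\nabla\varphi|\le C\varphi$ and $\nabla J/T=D\nabla V+V\nabla D$. With $D$ and $V$ evaluated at $x$, we find
\[
\Phi=D(\nabla g+g\nabla V)+O\big((1+|V|)g\big)+\varphi\,\frac{\nabla J(\theta(n))-\nabla J(x)}T .
\]
Split the last term smoothly into parts supported in $\{|z|\le2T\}$ and $\{|z|\ge T\}$. The first part is $O(g)$. The divergence of the second is at most $CT^{-3}\varphi1_{|z|\ge T}$.

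Let $\zeta_0\in C_c^\infty(\Omega)$ be a cutoff equal to $1$ within distance $T$ of $\Omega_N$, with $|\nabla^i\zeta_0|\le CT^{-i}$. Multiplication by $\zeta_0$ creates further errors of size $CT^{-3}\varphi1_{|z|\ge T}$. Periodize $g$, and for $t\in[t_n,t_{n+1})$ put
\[
p(t,x)=\zeta_0(x)\,E\big[g(t,x);\ \theta(N),\ldots,\theta(n)\in\Omega_N\big].
\]
This function satisfies \eqref{eq:fp}. It can only decrease at $t_{n+1}$, because $\theta(n+1)\in\Omega_N$ implies that no projection took place. Its mass is at least $1-o(1)$ times the probability in the statement. Proposition~\ref{pr:esc} completes the proof.
\end{proof}

\subsection{The Convergence Theorems}

\begin{theorem}\label{th:floor}
Let Assumptions~\ref{as:step}--\ref{as:iso} hold. From any starting time and point, almost surely one of the following holds for \eqref{eq:gen}.
\begin{itemize}
\item[(a)] The iterates have a limit point on $\partial\Theta$.
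\item[(b)] All limit points lie on one floor. For all large $n$, $J(\theta(n))$ is within $2T_n^{1/4}$ of the value of $J$ on that floor.
\end{itemize}
Case (a) has probability zero if $\Theta$ is a torus, or if $-\nabla J$ points strictly inward on every face of $\Theta$.
\end{theorem}

\begin{proof}
Exhaust $O$ by countably many compact sets. It suffices to work on the event that the iterates stay in one of them, $K'$, from a given time on. We stop all processes on leaving $K'$, and may then ignore $\Gamma$. Writing $\eta=J(\theta(n+1))-J(\theta(n))$, we have
\begin{equation}\label{eq:desc}
E_n\eta\le-a(n)\big(|\nabla J|^2-CT_n\big),\qquad
(E_n|\eta|^q)^{1/q}\le C_q\big(h_n|\nabla J|+h_n^2\big).
\end{equation}

Take a closed interval with rational endpoints that contains no critical value of $J$ on $K'$. By \eqref{eq:desc} and Lemma~\ref{le:bar}, it is crossed upward after time $N$ with probability $O(1/N)$. By (R1), $J(\theta(n))$ therefore converges. The drift principle shows that the limit is a critical value, which we normalize to $0$.

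The steps tend to zero almost surely, so the limit set is connected. It lies in a component $\mathcal P$ of $\{x\in O:J(x)\le0\}$. There are only countably many choices of the value and the component, so we may fix them. Put $K=\mathcal P\cap K'\cap\{J=0\}$. By (R1), $|\nabla J|\ge|J|$ on a neighborhood of $K$. The iterates eventually stay there, and we also stop on leaving it.

Let $r_n=T_n^{1/4}$. Where $|J|\ge r_n/2$, \eqref{eq:desc} gives $E_n\eta\le-a(n)|\nabla J|^2/2$. Since $\sum_na(n)r_n^2=\infty$, the drift principle gives $J(\theta(n))\le r_n$ infinitely often. Apply Lemma~\ref{le:bar} to $Y_n=J(\theta(n))/r_n$. The variation of $r_n$ adds a drift $O(1/n)=o(a(n)r_n)$, which is harmless. We conclude that $J(\theta(n))<2r_n$ eventually.

Next, let $\sigma$ be the first $n\ge N$ with $J(\theta(n))\le-r_n$. Apply Lemma~\ref{le:bar} to $Y_n=3+2J(\theta(n))/r_\sigma$. It shows that $\sigma<\infty$ and $J(\theta(n))\to0$ occur together with probability $O(1/N)$. Hence $|J(\theta(n))|\le2r_n$ eventually.

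Suppose that $\mathcal P$ is not a floor. Then it contains a point where $J<0$, and Lemma~\ref{le:disc} applies. We have just shown that the event in that lemma occurs for all large $N$. By Fatou's lemma, this has probability zero. Thus (b) holds whenever (a) fails.

For the last assertion, consider a face $\theta_i=u_i$ on which $\partial_iJ>0$. Then $\partial_iJ\ge c$ on a strip $u_i-3w\le\theta_i\le u_i$. In this strip $\theta_i(n)$ has drift at most $-ca(n)/2$, since projection on the face only lowers it. By the drift principle, $\theta_i(n)\le u_i-2w$ infinitely often. By Lemma~\ref{le:bar}, $\theta_i(n)<u_i-w$ eventually. The lower faces are treated in the same way.
\end{proof}

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{as:policy} and \ref{as:step} hold, in either the episodic or the average cost setting. Then Theorem~\ref{th:floor} applies to SF Reinforce. For the tabular policies \eqref{eq:tab}, from any initial parameter and any initial state distribution,
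\[
J(\theta(n))-J^*=O(n^{-\tau/4})\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{le:sf}, Theorem~\ref{th:floor} and Proposition~\ref{pr:tab}.
\end{proof}

\section{Analysis under Anisotropic Noise}

Let $d\ge2$, let $\Theta$ be a rectangle, and let $\mathcal B\subset O$ be a closed ball. Let $\Sigma_0$ be positive definite and not a multiple of the identity. In this section $\beta_n=0$, Assumption~\ref{as:noise} holds, and the covariance $\Sigma_n=E_n[\xi_{n+1}\xi_{n+1}^T]$ satisfies
\begin{equation}\label{eq:cov}
|\Sigma_n-\Sigma_0|\le\eta_0\qquad\text{whenever }\theta(n)\in\mathcal B .
\end{equation}
The constant $\eta_0>0$ depends only on $\Sigma_0$ and is chosen below.

\subsection{A Chain of Valves}

Choose orthonormal coordinates $\theta=(x,y,z)$, $z\in\R^{d-2}$, centered in $\mathcal B$. Choose them so that $\Sigma_0$ is diagonal and its $xx$ entry exceeds its $yy$ entry. Write $w=(x,y)$.

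Let $\mathcal C_1,\ldots,\mathcal C_N$ be circles in the $w$-plane with radii $r_j=4^{1-j}r_1$ and centers $w_j$ on the $y$-axis. Take $w_1=0$, and place $w_{j+1}$ above $w_j$ at distance $(r_j^2+r_{j+1}^2)^{1/2}$. Consecutive circles then cross at right angles, and the others are disjoint. Add a circle with center $w_*$ and radius $r_*$ that touches the top of $\mathcal C_N$ from outside, where $1/r_*>\sum_j2/r_j$. Take $r_1$ so small that all the circles lie in the interior of $\mathcal B$. Define
\begin{equation}\label{eq:snow}
J(\theta)=J_0(w)+|z|^2,\qquad J_0(w)=\big(|w-w_*|^2-r_*^2\big)\prod_{j=1}^N\big(|w-w_j|^2-r_j^2\big)^2 .
\end{equation}

\begin{lemma}\label{le:land}
The only floor of $J$ is its unique global minimizer, and $J<0$ there.
\end{lemma}

\begin{proof}
A local minimizer has $z=0$. The Laplacian of $\log\big||w|^2-r^2\big|$ is $-4r^2/(|w|^2-r^2)^2<0$. Hence $J_0$ has no local minimizer with $J_0>0$. The zero set of $J_0$ is connected and borders the disc $\{|w-w_*|<r_*\}=\{J_0<0\}$, so there is no floor at level $0$.

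At a point of that disc at distance $\delta$ from its boundary,
\[
\nabla^2\log|J_0|\le\delta^{-1}\Big(\sum_j\frac2{r_j}-\frac1{r_*}\Big)I<0 .
\]
So $J_0$ has exactly one local minimizer in the disc.
\end{proof}

We call the two points of $\mathcal C_j\cap\mathcal C_{j+1}$ the \emph{vertices of level $j$}, and the arcs between vertices \emph{edges}. At a vertex of level $j$, the two edges on $\mathcal C_j$ are \emph{easy} and the two on $\mathcal C_{j+1}$ are \emph{hard}. Only a hard edge can lead to level $j+1$. If $j\ge2$, one easy edge leads to level $j-1$.

For an edge with unit tangent $\mathbf t$ and unit normal $\mathbf n$, put $\kappa=\mathbf n^T\Sigma_n\mathbf n/\mathbf t^T\Sigma_n\mathbf t$. At a vertex, the easy tangent makes the angle $\arctan(1/4)<\pi/4$ with the $x$-axis. We can therefore choose $\eta_0$ and $\kappa_0<\kappa_1<1$, depending only on $\Sigma_0$, with the following property. Under \eqref{eq:cov}, $\Sigma_n\ge cI$, and at each vertex $\kappa\le\kappa_0$ on the easy edges and $\kappa\ge1/\kappa_0$ on the hard ones.

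Let $\rho$ be the distance from $w$ to the nearest vertex. Near $\mathcal C_1\cup\cdots\cup\mathcal C_{N-1}$, the function $J_0$ is the square of an analytic function whose gradient has size $\asymp\rho$. Hence, in that region,
\begin{equation}\label{eq:scale}
|\nabla J_0|^2\asymp\rho^2J_0,\qquad J_0\asymp\rho^2\dist(w,\{J_0=0\})^2,\qquad|\nabla^iJ_0|\le C\rho^{4-i}\quad(i\le4).
\end{equation}

\subsection{Motion along the Chain}

In this subsection $\alpha+\tau\le1$, so that $h_n^2\ge c/n$. The recursion starts at a large time $n_0$ from the lowest point $\theta^\circ$ of $\mathcal C_1$. The constant $\epsilon>0$ is small and is chosen after $N$. At time $n$, the \emph{core} of a vertex is the disc of radius $T_n^{1/4-\epsilon}$ around it. We stop on entering a core of level $N-1$.

We say that the process \emph{dies} when $J_0(w(n))\ge2T_n^{1-\epsilon}$, or a step of $w(n)$ exceeds $T_n^{1/3}$, or $|z(n)|$ exceeds a small fixed constant. While alive, it stays in $\mathcal B$ and close to $\mathcal C_1\cup\cdots\cup\mathcal C_{N-1}$, so $J\ge0$ and $\Gamma$ is inactive. Also $a(n)|\nabla J_0|=o(h_n)$ if $\epsilon\tau<\alpha$.

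Since $h_n\le C\sqrt{T_n}$, a step longer than $T_n^{1/3}$ has conditional probability $O(n^{-q})$ for every $q$. In the two lemmas below, test functions keep their previous value at such a step. The effect is absorbed in the error terms.

Death is unlikely. To see this, put $Y_n=J_0(w(n))/T_n^{1-\epsilon}$. If $Y_n<2$, its increment has $L^q$ norm $O(\sqrt{a(n)})$. If $1\le Y_n<2$, then $\rho\ge cT_n^{1/4}$, so $1/n=o(a(n)\rho^2)$. By \eqref{eq:scale}, the increment then has mean at most $-ca(n)\rho^2$ and second moment at most $Ca(n)\rho^2T_n^\epsilon+Cn^{-2}$. Thus Lemma~\ref{le:bar} applies to $Y_n$. It applies also to a multiple of $|z(n)|^2$, and so
\begin{equation}\label{eq:death}
P(\text{the process dies})\to0\qquad\text{as }n_0\to\infty .
\end{equation}

The next two lemmas hold conditionally on the past at any stopping time $n$ at which the process is alive. We write $T=T_n$ and $R=T^{-\epsilon}$.

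\begin{lemma}\label{le:edge}
Suppose that $w(n)$ is next to an edge, at distance $s_0\geq cT^{1/4}R^3$ from its endpoint $v$, with $s_0$ small.
\begin{itemize}
\item[(a)] If the edge is hard at $v$, the process reaches the core at the other end, alive and before the core of $v$, with probability at most $Cs_0^2$.
\item[(b)] If the edge is easy at $v$, the process reaches the core of $v$, alive and before the other core, with probability at most $1-cs_0^{1+\kappa_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Use the arclength $s\in(0,l)$ from $v$ and the signed distance $\nu$ to the edge as coordinates. At a time $k\geq n$ outside the cores, \eqref{eq:scale} gives $|\nu|/\rho\le CT_k^{3\epsilon/2}$. Let $\lambda(s)=\frac12\partial_\nu^2J_0(s,0)$. This is $s^2(l-s)^2$ times a positive smooth function on $[0,l]$. We have
\[
\partial_sJ_0=\lambda'\nu^2+O(|\nu|^3),\qquad\partial_\nu J_0=2\lambda\nu+O(\rho\nu^2).
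\]
Put $\tilde s=s-\lambda'\nu^2/(4\lambda)$. The leading terms of $\nabla\tilde s\cdot\nabla J_0$ cancel, leaving $O(|\nu|^3)=o(T_k/\rho)$. Moreover
\[
\nabla\tilde s=\mathbf t+o(1),\qquad\nabla^2\tilde s=-\frac{\lambda'}{2\lambda}\mathbf n\mathbf n^T+O(1)+o(1/\rho).
\]
Let $u$ satisfy $u'>0$ and $\rho|u''|+\rho^2|u'''|\le Cu'$. By Taylor's formula, the mean increment of $u(\tilde s)$ is
\[
\frac{h_k^2}2\,(\mathbf t^T\Sigma_k\mathbf t)\,u'\Big[\frac{u''}{u'}-\frac\kappa s+\frac\kappa{l-s}+O(1)+o(1/\rho)\Big].
\]
We take $u(0)=0$ and a large constant $K_1$.

For a hard edge, let $u'=se^{-K_1s}$. The bracket is negative for $s\le l/2$. Optional stopping at the middle of the edge gives (a).

For an easy edge, let $u'=s^{\kappa_1}e^{K_1s}$. The bracket is positive on the whole edge, so $u(\tilde s)$ is a bounded submartingale. It starts from a value $\asymp s_0^{1+\kappa_1}$, and its value on entering the core of $v$ is $o(s_0^{1+\kappa_1})$. This gives (b).
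\end{proof}

\begin{lemma}\label{le:vertex}
Suppose that $w(n)$ is in the core of $v$, and fix an easy edge at $v$. Run the process until it dies or leaves the disc of radius $T^{1/4}R^3$ around $v$. With probability at least $R^{-C_0}$, it dies or leaves along the chosen edge. The constant $C_0$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Take orthogonal coordinates $(X,Y)$ at $v$ in units of $T^{1/4}$, with the chosen edge tangent to the negative $X$-axis. Stop also at time $2n$, and put $\hat h_k=h_k/T^{1/4}$. Then $J_0/T_k=b_kX^2Y^2+O(T^{1/4}R^C)$ in the $C^1$ norm, where $b_k\asymp1$. In particular $X^2Y^2\le CR$ while the process is alive.

Let $f$ be a $C^3$ function whose derivatives grow polynomially. Its mean increment is
\[
\hat h_k^2\big(\mathcal Lf+O(T^{1/4}R^C)\big),\qquad
\mathcal Lf=\tfrac12\operatorname{tr}(\Sigma_k\nabla^2f)-b_k\nabla(X^2Y^2)\cdot\nabla f .
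\]
Put $q=1+X^2-Y^2$. The second term of $\mathcal Lq$ vanishes, so $\mathcal Lq=(\Sigma_k)_{XX}-(\Sigma_k)_{YY}\ge c$.

This has two consequences. First, $E\sum_k\hat h_k^2\le CR^6$, where the sum runs up to the stopping time. Hence accumulated errors have mean $O(T^{1/4}R^C)$, and time $2n$ is reached with probability $O(T^{1/2}R^6)$. Second, $q$ is a submartingale. It starts above $-R^2$, and $q\le-R^6/2$ at an exit along a hard edge. So with probability $1-o(1)$ the process dies or reaches $q\ge1$. At the first time that $q\ge1$ we have $|X|\le R$.

Let $\chi$ be smooth and constant on $(-\infty,-1]$, with $\chi'>0$ on $(-1,0]$ and $\chi(X)=\log(1+X)$ for $X\ge0$. On $\{q>0\}$ put $\psi=\log q-4\chi(X)$. There $Y^2\le1+X^2$, and the term $8b_kXY^2\chi'$ in $\mathcal L\psi$ is negative only for $-1<X<0$. It follows that
\[
\mathcal L\psi\ge-C(1+X^2)/q^2.
\]
We claim that $|\nabla\psi|^2\ge c(1+X^2)/q^2$. If $Y^2\ge(1+X^2)/4$, this follows from $\partial_Y\psi=-2Y/q$. Otherwise $\frac34(1+X^2)\le q\le1+X^2$, and
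\[
-\partial_X\psi=4\chi'-2X/q\ge c/(1+|X|).
\]
For $X\ge0$ this uses $X(1+X)\le\frac54(1+X^2)$. The claim follows.

Hence $f=q_+^me^{-4m\chi}$ satisfies $\mathcal Lf\ge0$ for a large fixed $m\ge4$. At the first time that $q\ge1$, we have $f\ge(1+R)^{-4m}$. At an exit along a hard edge $f=0$, and at an exit along the other easy edge $f\le CR^{-6m}$. Throughout, $f\le CR^{6m}$. For small $\epsilon$, optional stopping shows that the probability in the statement is at least $cR^{-10m}$.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{th:trap}
Consider any power-law schedule, and take $N>3+8/((1-\kappa_1)\tau)$. Run \eqref{eq:gen} on any positive multiple of the polynomial \eqref{eq:snow}, from $\theta(n_0)=\theta^\circ$. Suppose that $\beta_n=0$ and that Assumption~\ref{as:noise} and \eqref{eq:cov} hold. Then $\min J<0$, but
\[
P\big(\theta(n)\in\mathcal B\text{ and }J(\theta(n))\ge0\text{ for all }n\ge n_0\big)\to1\qquad\text{as }n_0\to\infty .
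\]
\end{theorem}

\begin{proof}
A positive multiple only changes $\bar a$ and $\bar T$, so we take it to be $1$.

Suppose first that $\alpha+\tau>1$, so that $\sum_nh_n^2<\infty$. Use the coordinates $(s,\nu)$ along $\mathcal C_1$, with $s=0$ at $\theta^\circ$, and put $f=s^2+\nu^2+|z|^2$. Near $\theta^\circ$ we have $\nabla f\cdot\nabla J\ge c|\nabla J|^2$. Extend $f$ to a nonnegative function with bounded Hessian. Its mean increment near $\theta^\circ$ is then at most $Ch_n^2$. So the process leaves a small neighborhood of $\theta^\circ$ with probability at most $C\sum_{n\ge n_0}h_n^2$.

Now let $\alpha+\tau\le1$. The first core that the process enters has level $1$. An \emph{attempt} begins at a time $n$ in a core. It runs until the process leaves the disc of radius $T^{1/4}R^3$, and then until it enters a core, where the next attempt begins. Call the attempt \emph{up} if it ends alive at the next higher level. Call it \emph{down} if it ends at the next lower level, or dies, or never ends.

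For an attempt at a level in $\{2,\ldots,N-2\}$, Lemmas~\ref{le:edge} and \ref{le:vertex} give
\[
P(\text{up})\le C(T^{1/4}R^3)^2,\qquad P(\text{down})\ge cR^{-C_0}(T^{1/4}R^3)^{1+\kappa_1}.
\]
For small $\epsilon$, therefore, $P(\text{up})\le\vartheta_nP(\text{down})$, where $\vartheta_n=T_n^{(1-\kappa_1)/8}$.

Suppose that an attempt at level $2$ begins at time $n$. Along the subsequent attempts, consider $(2\vartheta_n)^{-\text{level}}$, set to $0$ after death or an unending attempt. Since $\vartheta_k$ decreases in $k$, this is a supermartingale until level $1$ or $N-1$ is reached. Thus level $N-1$ is reached alive before level $1$ with probability at most $(2\vartheta_n)^{N-3}$.

Summing over $n$, level $N-1$ is ever reached alive with probability at most $\sum_{n\ge n_0}(2\vartheta_n)^{N-3}$. This tends to $0$ by the choice of $N$. Together with \eqref{eq:death}, this proves the claim.
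\end{proof}

\begin{theorem}\label{th:iff}
Let $\Theta$ be a rectangle, and let $\Sigma(\theta)$ be analytic and positive definite near $\Theta$. Consider \eqref{eq:gen} with $\beta_n=0$ and with noise that satisfies Assumption~\ref{as:noise} and has conditional covariance $\Sigma(\theta(n))$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma(\theta)$ is a multiple of the identity for every $\theta\in\Theta$.
\item[(ii)] Some power-law schedule has the following property for every $J$ analytic near $\Theta$ and every starting time and point. Almost surely, the iterates have a limit point on $\partial\Theta$ or have all their limit points on one floor.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{th:floor} shows that (i) implies (ii). If (i) fails, then $d\ge2$ and it fails at some $\theta_0\in O$. Take $\Sigma_0=\Sigma(\theta_0)$ and a ball $\mathcal B$ around $\theta_0$ on which \eqref{eq:cov} holds. Lemma~\ref{le:land} and Theorem~\ref{th:trap} show that (ii) fails.
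\end{proof}

Finally, we compare the two algorithms. For an episode with the single action $A_n$, the Reinforce update is $\theta(n+1)=\Gamma(\theta(n)-a(n)G^n\nabla\log\phi_{\theta(n)}(A_n))$.

\begin{theorem}\label{th:sep}
For every $\alpha\in(0,1]$ there is an episodic problem with one non-terminal state, six actions and an analytic policy class on $\Theta=[-1,1]^2$, with the following properties.
\begin{itemize}
\item[(a)] Start Reinforce with $a(n)=\bar an^{-\alpha}$ from a certain point at time $n_0$. With probability tending to $1$ as $n_0\to\infty$, the expected cost of its policy stays a fixed amount above the minimum over $\Theta$ forever.
\item[(b)] SF Reinforce with $a(n)=n^{-1/2}$ and $\delta_n=n^{-3/16}$ converges almost surely to the minimizer, from every starting time and point.
\end{itemize}
\end{theorem}

\begin{proof}
An action is a pair $(b,u)\in\{0,1\}\times\{0,1,2\}$. It costs $1+b$ and ends the episode. The policy draws $b$ and $u$ independently. It takes $b=1$ with probability $1/2+\varepsilon J_0(\theta)$, and draws $u$ with probabilities proportional to $(1,e^{\theta_1},e^{\theta_2})$. The expected cost is $3/2+\varepsilon J_0(\theta)$.

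At $\varepsilon=0$ and $\theta=0$, the Reinforce estimate has covariance
\[
\Sigma_0=\frac5{18}\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
Choose a small ball $\mathcal B$ around $0$, and then $J_0$ as in Theorem~\ref{th:trap} with $\tau=\alpha$. Then choose $\varepsilon>0$ so small that \eqref{eq:cov} holds and $|\varepsilon J_0|<1/2$ near $\Theta'$. This gives (a).

Outside the discs, each factor of $J_0$ is positive and increases with the distance to its center. So $-\nabla J_0$ points strictly inward on every face of $\Theta$. Now (b) follows from Theorem~\ref{th:opt} and Lemma~\ref{le:land}.
\end{proof}

\section{Conclusions}

A stochastic gradient recursion with nondegenerate noise admits a power-law schedule that reaches a floor of every analytic objective exactly when its noise covariance is isotropic. The one-measurement SF estimate is isotropic for every policy class. SF Reinforce therefore finds optimal tabular policies from costs alone, and it escapes plateaus on which Reinforce stays forever.

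Our guarantees are asymptotic, and we have not bounded the transient phase in terms of the size of the model. Theorem~\ref{th:floor} does not classify limit points on the boundary of a rectangle. It also requires $3\tau<\alpha$, so the scaling $h_n=a(n)$ with state-dependent isotropic noise remains to be treated.

\begin{thebibliography}{99}

\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98):1--76, 2021.

\bibitem{bakry} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae}, 123:259--281, 1996.

\bibitem{bertsekas} D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control, Vol.~II}. Athena Scientific, 2012.

\bibitem{bhatnagar} S.~Bhatnagar. The Reinforce policy gradient algorithm revisited. arXiv:2310.05000, 2023.

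\bibitem{bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27:1903--1921, 1999.

\bibitem{brandiere} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 32:395--427, 1996.

\bibitem{gelfand} S.~B. Gelfand and S.~K. Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM Journal on Control and Optimization}, 29:999--1018, 1991.

\bibitem{hironaka} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Annals of Mathematics}, 79:109--326, 1964.

\bibitem{hks} R.~A. Holley, S.~Kusuoka, and D.~W. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{Journal of Functional Analysis}, 83:333--347, 1989.

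\bibitem{karatapanis} K.~Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.

\bibitem{katkul} V.~Ya. Katkovnik and Yu.~Kulchitsky. Convergence of a class of random search algorithms. \emph{Automation and Remote Control}, 8:1321--1326, 1972.

\bibitem{katzenberger} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Annals of Probability}, 19:1587--1628, 1991.

\bibitem{lwa} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{loj} S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES, 1965.

\bibitem{ls} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures and Algorithms}, 4:359--412, 1993.

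\bibitem{maryak} J.~L. Maryak and D.~C. Chin. Global random optimization by simultaneous perturbation stochastic approximation. \emph{IEEE Transactions on Automatic Control}, 53:780--783, 2008.

\bibitem{mei} J.~Mei, B.~Dai, A.~Agarwal, S.~Vaswani, A.~Raj, C.~Szepesv\'ari, and D.~Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{montenegro} A.~Montenegro, M.~Mussi, A.~M. Metelli, and M.~Papini. Learning optimal deterministic policies with stochastic policy gradients. arXiv:2405.02235, 2024.

\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712, 1990.

\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{qiu} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

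\bibitem{robertson} S.~Robertson, T.~Chu, B.~Dai, D.~Schuurmans, C.~Szepesv\'ari, and J.~Mei. REINFORCE converges to optimal policies with any learning rate. In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{talenti} G.~Talenti. Elliptic equations and rearrangements. \emph{Annali della Scuola Normale Superiore di Pisa}, 3:697--718, 1976.

\bibitem{watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\bibitem{zeng} S.~Zeng, T.~T. Doan, and J.~Romberg. Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{ziyin} L.~Ziyin, M.~Wang, H.~Li, and L.~Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2024.

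\end{thebibliography}
\end{document}
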